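# Optimal Accuracy and Speedup of Sparse Compound Hash Codes via Cascading Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate a sparse hash code can be at a given search speedup, over all networks and all numbers of buckets, for Gaussian data with neighbors at angle $\sigma$. Suppose each item is stored in $a$ buckets and each query probes $b$ buckets. There is a critical speedup $\sigma^{-2(ab-1)}$. Polynomially below it, misses can be made exponentially rare. Polynomially above it, the optimal miss rate at speedup $S$ is of order $\min\{1,\sigma\sqrt{\log S}\}^{ab}$. With $k_s$ active buckets on each side, an explicit code thus attains the exponent $k_s^2$. The exponent is at most $k_s$ for independent hash tables, $2k_s-1$ for thresholded Gaussian activations, and $1$ for the hierarchical code of Jeong, Kim and Song. The lower bound comes from a dimension-free inequality which combines Gaussian isoperimetry with the Lebesgue covering theorem.

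## 1. Introduction

Sparse compound hash codes turn an embedding into a search index. Every data point activates a few buckets, and a query is compared only with the items that share a bucket with it. Jeong & Song [13] learned such codes end-to-end. Jeong, Kim & Song [12] arranged the buckets in a tree, so that $dk$ activations address $d^k$ buckets, and reported speedups above $1000\times$ with at most four active buckets.

These experiments leave open how far speedup can be pushed before accuracy has to fall, and how a handful of active buckets is best spent. The theory of locality sensitive hashing mostly concerns polynomially many buckets per point and a constant success probability, so it does not answer either question.

In this work we answer both in the Gaussian model. Up to constants, the answer depends on the sparsity only through the *product* of the number of buckets written and the number probed. Each active bucket raises the exponent of the miss rate by as much as all the buckets on the other side together.

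The optimal code lays out several hierarchical hash functions in a matrix and selects among them by their margins. Most of the work is in showing that nothing does better. We convert an arbitrary code into a family of small sets of bounded multiplicity, and bound from below the measure that such a family leaves uncovered. The proof applies an isoperimetric inequality in a cascade, once in each codimension.

## 2. Related works

Independent tables [10] and multi-probing [16] are the usual ways of reducing misses, and [11] lets the query choose the tables in which it is best centered. For a single partition, the tradeoff between accuracy and bucket size is governed by Gaussian isoperimetry [4, 2]. Optimal polynomial exponents at constant recall are known [3], and CoveringLSH [19] removes false negatives in Hamming space. We know of no earlier determination of the optimal miss rate when $ab>1$.

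A quadratic dependence has recently appeared for tree covers of finite metrics. Chen et al. [5] proved a lower bound using large marginals of intersecting families, and Petruschka et al. [21] matched it by arranging trees in a matrix. Our Lemma 3 and our selection rule are close relatives of these two arguments. Those works require every pair to be covered. They do not bound the fraction of pairs lost when this is impossible.

Karasev [14] and Matdinov [17] showed that a cover of a discrete cube with bounded multiplicity has a large member, with constants depending on the dimension. Our descent through the intersections of a cover follows Gromov's method [9] as used in [14]. The proof of Lemma 2 adapts the local minimality method for high dimensional expanders [15, 8], in particular its cubical form [6]. The new ingredient is a Gaussian cube on which hypercontractivity supplies the expansion. This yields the sharp logarithmic factor in every codimension.

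## 3. Problem formulation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. An *$(a,b)$-code* is a pair of measurable maps $h,q$ from $\mathbb R^D$ to subsets of a finite set of buckets, with $|h(x)|\le a$ and $|q(y)|\le b$. The query $y$ retrieves the item $x$ when $h(x)\cap q(y)\ne\emptyset$. For independent $x,x'\sim\gamma$, define

$$\mathrm{SUF}=\frac1{\Pr[h(x)\cap q(x')\neq\emptyset]},\qquad \mathrm{miss}(\sigma)=\Pr[h(x)\cap q(x\cos\sigma+x'\sin\sigma)=\emptyset].$$

The first quantity is the speedup factor of [12, 13], whose codes have $h=q$ and $a=b=k_s$. Since $h$ and $q$ are arbitrary, lower bounds also apply to any network acting on data generated from a Gaussian latent variable.

Let $\varepsilon^*(\sigma,S)$ be the infimum of $\sup_{0<s\le\sigma}\mathrm{miss}(s)$ over all $D$ and all $(a,b)$-codes with $\mathrm{SUF}\ge S$. Throughout, $0<\sigma\le1$ and

$$M=ab,\qquad S_c=\sigma^{-2(M-1)},\qquad p=\sigma\sqrt{\log S}.$$

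Positive constants $c,C,C_0$ depend only on $M$ unless stated otherwise.

We use hypercontractivity [18] in the following form. If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then

$$\mathbb E[f(X)g(X')]\le\|f\|_{1+|\rho|}\,\|g\|_{1+|\rho|}.\tag{1}$$

For $\rho=\cos\theta$ and $0<\theta\le1$, note that $2/(1+\rho)\ge1+\theta^2/4$.

## 4. Methods

**Theorem 1.** *Let $M=ab\ge2$.*

*(i) If $S\ge C_0S_c$, then*
$$c\,\min\{1,\sigma\sqrt{\log(S/S_c)}\}^M\le\varepsilon^*(\sigma,S)\le Cp^M.$$

*(ii) If $C_0\le S\le C_0S_c$ and $\Gamma=(S_c/S)^{1/(M-1)}$, then*
$$e^{-C\Gamma\log S}\le\varepsilon^*(\sigma,S)\le Ce^{-c\Gamma/\log S}.$$

*(iii) There is an absolute constant $C_1$ such that, if $p\le1$ and $\log S\ge C_1M\log(2M/p)$, then*
$$\Big(\frac{p}{C_1M^4\log(2/p)}\Big)^M\le\varepsilon^*(\sigma,S)\le\big(C_1\sqrt M\,p\big)^M.$$

For fixed $\xi>0$ and large $S\ge S_c^{1+\xi}$, part (i) gives $\varepsilon^*=\Theta(\min\{1,p\}^{ab})$. Part (iii) allows the sparsity to grow. Within its range, $\varepsilon^*=p^{(1+o(1))ab}$ whenever $p\to0$ and $ab=p^{-o(1)}$.

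Section 4.1 proves the upper bounds. Sections 4.2 and 4.3 prove the lower bounds.

### 4.1 Constructing the hash code

Take $D=Mkd$ with $d\ge2$. Split the activations $u\in\mathbb R^D$ into $M$ *blocks*, arranged in $a$ rows of length $b$. Each block has $k$ levels of $d$ activations.

As in [12], the largest activation at each level determines a *leaf* in $[d]^k$. The *margin* $m_\beta(u)$ of block $\beta$ is the smallest gap, over its levels, between the largest and second largest activation. A bucket is a pair consisting of a block and a leaf. The *row code* selects buckets as follows.

- An item takes the block of largest margin in each row, and is stored at its leaves in these $a$ blocks.
- A query takes the row containing its largest margin, and probes its leaves in all $b$ blocks of that row.

**Theorem 2.** *For $M\ge2$, the row code has $\mathrm{SUF}=d^k$ and*
$$\mathrm{miss}(\sigma)\le2M\big(26\,k\sigma\sqrt{M\log d}\big)^M.$$

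*Proof.* An item and a query share exactly one block. By symmetry, the leaves are uniform and independent of the margins. Hence $\mathrm{SUF}=d^k$.

Let $\Phi$ be the Gaussian distribution function and $Z$ the maximum of $d$ independent standard Gaussians. The gap at one level exceeds $s$ with probability
$$d\int\Phi(t)^{d-1}\Phi'(t+s)\,dt=\mathbb Ee^{-sZ-s^2/2}\ge1-s\sqrt{2\log d}-s^2/2.$$
Thus $\Pr[m_\beta\le s]\le\kappa s$ with $\kappa=3k\sqrt{\log d}$, the case $s>1$ being trivial.

Join the item to the query by $u(t)=x\cos t+x'\sin t$ for $0\le t\le\sigma$. Put
$$R(t)=\max_\beta m_\beta(u(t)),\qquad V(t)=\max_\beta\Big|\tfrac{d}{dt}m_\beta(u(t))\Big|,\qquad\Lambda=\int_0^\sigma V(t)\,dt.$$
The velocity $\dot u(t)$ is standard Gaussian and independent of $u(t)$. Almost everywhere, a margin is locally a difference of two coordinates. So $V(t)$ is a maximum of $M$ independent copies of $|N(0,2)|$, and is independent of $R(t)$. The blocks are independent, so $Y(t)=V(t)/R(t)$ satisfies
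$$\Pr[Y(t)>y]\le Ky^{-M},\qquad K=M(2M)^{M/2}\kappa^M.$$

Let $\beta^*$ be the query's best block and $\beta$ the item's best block in the same row. A miss forces the leaf of $\beta$ to change, so $m_\beta$ vanishes somewhere on the path. Therefore
$$m_{\beta^*}(u(0))\le m_\beta(u(0))\le\Lambda.$$
It follows that $R(\sigma)\le2\Lambda$ and that $R(t)\le3\Lambda$ for all $t$. Hence $\int_0^\sigma Y\ge1/3$.

With $y_0=1/(6\sigma)$, a miss thus implies $\int_0^\sigma Y\mathbf 1\{Y>y_0\}\ge1/6$. Since $M\ge2$, the tail bound gives $\mathbb E[Y\mathbf 1\{Y>y_0\}]\le2Ky_0^{1-M}$. Markov's inequality now gives $\mathrm{miss}(\sigma)\le2K(6\sigma)^M$. ∎

Taking $k=1$ and $d=\lceil S\rceil$ proves the upper bounds in (i) and (iii).

For (ii), we replace one block by a single *spare* bucket of constant margin $w$. This bucket collects the points near many boundaries, in the spirit of the maps in [1]. Let $R$ now be the largest margin of the other $M-1$ blocks. Apply the same selection rule, but drop the spare bucket from a point's code when $R>2w$.

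There is no miss if $\Lambda<w/2$. Indeed,
$$m_\beta(u(0))\ge m_{\beta^*}(u(0))\ge w-\Lambda>\Lambda,$$
so an ordinary block $\beta$ keeps its leaf. If $\beta$ is the spare, then $m_{\beta^*}(u(0))\le w$. In that case $R(\sigma)\le w+\Lambda$ and $R(0)\le w+2\Lambda$, so both points keep the spare bucket.

By Jensen's inequality, $\mathbb Ee^{\Lambda^2/(8\sigma^2)}\le\mathbb Ee^{V(0)^2/8}\le\sqrt2M$. Consequently
$$\mathrm{miss}(\sigma)\le\sqrt2M\,e^{-w^2/(32\sigma^2)},\qquad \mathrm{SUF}^{-1}\le d^{-k}+(2\kappa w)^{2M-2}.$$
Choosing $k=1$, $d=\lceil2S\rceil$ and $2\kappa w=(2S)^{-1/(2M-2)}$ proves the upper bound in (ii).

### 4.2 Cascading isoperimetry

**Theorem 3.** *For every $M\ge1$ there are $c,\ell_0>0$ with the following property. Let $0<\eta\le1$ and $\ell\ge\ell_0$. Let $A_1,\dots,A_N\subset\mathbb R^D$ be Borel sets with open Euclidean $\eta$-neighborhoods $U_1,\dots,U_N$. Suppose no point lies in more than $M$ of the $U_i$, and $\gamma(U_i)\le\eta^{M-1}e^{-\ell}$ for every $i$. Then*
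$$\gamma\Big(\mathbb R^D\setminus\bigcup_iA_i\Big)\ge c\min\{1,\eta\sqrt\ell\}^M.$$

*Proof.* Discard empty sets. Write $U_0=\mathbb R^D\setminus\bigcup_iA_i$ and $U_I=\bigcap_{i\in I}U_i$. Let $\theta=\sqrt{2B/\ell}$, where $B$ is the constant of Lemma 2 below. We take $\ell_0\ge2B$, so that $\theta\le1$.

**The Gaussian cube.** Put $e(s)=(\cos s,\sin s)$. For $t\in Q=[0,\theta]^M$, define
$$X(t)=\sum_{\nu\in\{1,2\}^M}W_\nu\prod_{l=1}^Me(t_l)_{\nu_l},\tag{2}$$
where the $W_\nu$ are independent standard Gaussian vectors in $\mathbb R^D\times\mathbb R^{N+1}$. Each $X(t)=(z(t),y(t))$ is standard Gaussian. The correlation of $X(t)$ and $X(t')$ is $\prod_l\cos(t_l-t_l')$.

For a face $F$ of $Q$, let $\mathcal F_F$ be the $\sigma$-algebra generated by $\{X(t):t\in F\}$. A *$j$-cochain* $f$ assigns an $\mathcal F_F$-measurable random variable $f_F\in\mathbb F_2$ to every $j$-dimensional face $F$. Define
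$$\|f\|=\sum_F\Pr[f_F\ne0],\qquad(\delta f)_T=\sum_{F\text{ a facet of }T}f_F.$$
Cochains are added modulo 2, and $\delta\delta=0$.

**Labels.** Give $t\in Q$ the label $i\in\{0,\dots,N\}$ that minimizes the score
$$s_i(z(t))+\tfrac\eta4\Phi(y_i(t)),\qquad s_0=\eta/2,\quad s_i=\operatorname{dist}(\cdot,A_i)\ \ (i\ge1).$$
Break ties by index. Take the standard triangulation of the grid of step $\theta/n$ in $Q$. It has $j!\,n^j$ simplices of dimension $j$ in each $j$-face.

For $I\subset\{0,\dots,N\}$ with $|I|=j+1\le M+1$, let $c^I_F$ be the parity of the number of $j$-simplices in the $j$-face $F$ whose vertices carry exactly the labels $I$. This defines a $j$-cochain $c^I$.

A $(j+1)$-simplex has an odd number of facets labeled $I$ exactly when its label set is $I\cup\{i\}$ for some $i\notin I$. Interior facets cancel in pairs, so for $|I|\le M$,
$$\delta c^I=\sum_{i\notin I}c^{I\cup\{i\}}.\tag{3}$$

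From now on, $I$ ranges over nonempty subsets of $[N]=\{1,\dots,N\}$. For a family $f=(f^I)$ of cochains indexed by sets of one size, put
$$(\partial f)^I=\sum_{i\in[N]\setminus I}f^{I\cup\{i\}},\qquad \operatorname{tot}f=\sum_I\|f^I\|,\qquad \operatorname{loc}f=\max_i\sum_{I\ni i}\|f^I\|.$$
Then $\partial\partial=0$ and $\partial\delta=\delta\partial$. Also, $\partial$ increases each of $\operatorname{tot}$ and $\operatorname{loc}$ by a factor of at most $M+1$.

Let $c_j=(c^I)_{|I|=j+1}$ and, for $j<M$, let $r_j=(c^{I\cup\{0\}})_{|I|=j+1}$. Equation (3) becomes
$$\delta c_j=\partial c_{j+1}+r_j.$$
Put $L=\max\{1,\theta/\eta\}$, so that $L\eta\le1$. Every point lies in at most $2^M$ of the sets $U_I$, and in none with $|I|=M+1$. Lemma 1 therefore gives, for $j<M$ and large $n$,
$$\operatorname{loc}c_j\le Ce^{-\ell},\qquad\operatorname{tot}r_j\le CL^M\gamma(U_0)+o(1),\qquad\operatorname{tot}c_M=o(1).\tag{4}$$
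Here $o(1)$ refers to $n\to\infty$ with everything else fixed.

**The cascade.** Start with $g_M=0$ and $f'_M=c_M$. For $j=M-1,\dots,0$, set
$$f_j=c_j+\partial g_{j+1}.$$
Apply Lemma 2 to every member of $f_j$ to obtain a family $g_j$ of $(j-1)$-cochains, and put $f'_j=f_j+\delta g_j$.

The lemma is applicable at each step. Indeed, (4) and $\operatorname{loc}g_j\le B\operatorname{loc}f_j$ give inductively $\operatorname{loc}f_j\le Ce^{-\ell}$. For large $\ell_0$, this is at most $e^{-\ell/2}=e^{-B/\theta^2}$.

Since $\partial\partial=0$,
$$\delta f_j=\partial(c_{j+1}+\delta g_{j+1})+r_j=\partial f'_{j+1}+r_j.$$
Hence $\operatorname{tot}f'_j\le C(\operatorname{tot}f'_{j+1}+\operatorname{tot}r_j)$. After $M$ steps,
$$\operatorname{tot}f_0'\le CL^M\gamma(U_0)+o(1).$$

On the other hand, $f'_0=c_0+\partial g_1$. In the sum $\sum_i(f'_0)^{\{i\}}$, every member of $g_1$ occurs twice and cancels. At a vertex of $Q$, this sum is therefore $1$ whenever the label is nonzero. The label $0$ forces $z\in U_0$, so $\operatorname{tot}f'_0\ge1-\gamma(U_0)$.

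Letting $n\to\infty$ gives $\gamma(U_0)\ge(1+CL^M)^{-1}$, as required. ∎

**Lemma 1.** *For $I\subset\{0,\dots,N\}$ with $|I|=j+1\le M+1$,*
$$\limsup_{n\to\infty}\|c^I\|\le C(\theta/\eta)^j\gamma(U_I).$$

*Proof.* See Section A.1.

**Lemma 2.** *There is $B=B(M)$ such that the following holds for all $0<\theta\le1$ and $0\le j<M$. If a $j$-cochain $f$ satisfies $\|f\|\le e^{-B/\theta^2}$, then there is a $(j-1)$-cochain $g$, with $g=0$ when $j=0$, such that*
$$\|g\|\le B\|f\|,\qquad\|f+\delta g\|\le B\|\delta f\|.$$

*Proof.* See Section A.2.

### 4.3 Bounding the accuracy given the speedup

We now prove the lower bounds in Theorem 1. Take a code with $\mathrm{SUF}\ge S$, and apply Theorem 3 to the sets from Lemma 3 below. Define $\ell$ by $\eta^{M-1}e^{-\ell}=2\sqrt{M/S}$, so that $\ell=\frac12\log(S/S_c)-O_M(1)$. For every $M\ge1$ and sufficiently large $C_0$, we obtain
$$\mathrm{miss}(\sigma)\ge c\min\{1,\sigma\sqrt{\log(S/S_c)}\}^M\qquad\text{if }S\ge C_0S_c.\tag{5}$$
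This proves (i).

For (ii), put $t=(C_0/S)^{1/(2M-2)}$, which lies in $[\sigma,1]$. Inequality (5) at angle $t$ gives $\mathrm{miss}(t)\ge ct^M$. By Lemma 4,
$$\sup_{0<s\le\sigma}\mathrm{miss}(s)\ge(c\,2^{-M}t^M)^{2t^2/\sigma^2}\ge e^{-C\Gamma\log S}.$$

The lower bound in (iii) is proved in Section B.

**Lemma 3.** *Given an $(a,b)$-code with $\mathrm{SUF}\ge S$, let $\eta=\sigma/(2(M+1)^2)$. There are finitely many closed sets $A_i$ whose open $\eta$-neighborhoods $U_i$ have multiplicity at most $M$, such that*
$$\gamma(U_i)\le2\sqrt{M/S},\qquad\gamma\Big(\mathbb R^D\setminus\bigcup_iA_i\Big)\le(2M+2)\,\mathrm{miss}(\sigma).$$

*Proof.* See Section A.3.

**Lemma 4.** *If an $(a,b)$-code has $\mathrm{miss}(s)\le\varepsilon\le1$ for $0<s\le\sigma$, then $\mathrm{miss}(t)\le2^M\varepsilon^{\sigma^2/(2t^2)}$ for $\sigma\le t\le1$.*

*Proof.* See Section A.4.

## 5. Implementation details

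**Network architecture.** The row code addresses $Md^k$ equally loaded buckets with $Mkd$ activations, so it retains the economy of [12]. It also applies to arbitrary embeddings. Use the final layer $u=Wx/\|x\|$, where $W$ has independent standard Gaussian entries. Two fixed vectors at angle $\sigma$ then have Gaussian activations of correlation $\cos\sigma$, so the miss bound of Theorem 2 holds for each such pair, over the choice of $W$. By (1), vectors whose cosine has absolute value at most $1/2$ collide with probability at most $Md^{-k/3}$.

**Identical codes for items and queries.** If $h=q$ is required and $k_s\ge2$, use rows of lengths $1,\dots,k_s$, as in triangular quorum systems [20]. A point takes the whole row containing its largest margin, together with its best block in every longer row. This makes $k_s$ buckets, and $\mathrm{SUF}\ge d^k/k_s$.

Given two points, let the one with the longer chosen row play the query, breaking ties arbitrarily. The other point uses its own best block in that row. So a miss again implies $R(t)\le3\Lambda$ along the path, and the miss bound of Theorem 2 holds with $M=k_s(k_s+1)/2$.

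## 6. Comparison with baselines

Table 1 compares codes with fixed $a=b=k_s\ge2$, for $p\le1$ and large $S$. The first three rows are proved in Section C.

| Code | Miss rate, up to constants | Exponent at $k_s=4$ |
|---|---|---|
| Hierarchical code [12], any network, $S\ge d^{3/2}$ | $\ge p$ | 1 |
| $k_s$ tables on independent activations | $\ge p^{k_s}$ | 4 |
| Top $k_s$ of independent Gaussian activations | $\ge p^{2k_s-1}$ | 7 |
| Triangular code ($h=q$) | $\le p^{k_s(k_s+1)/2}$ | 10 |
| Row code | $\le p^{k_s^2}$ | **16** |
| Every code, $S\ge S_c^{1+\xi}$ | $\ge p^{k_s^2}$ | **16** |

*Table 1. Miss rates at speedup $S$, where $p=\sigma\sqrt{\log S}$.*

These comparisons are asymptotic. We have not optimized the constants or run experiments.

## 7. Conclusion

We have located the critical speedup of sparse compound hash codes on Gaussian data. Polynomially above it, the optimal miss rate is determined up to a constant factor and attained by an explicit code. Below it, the exponent of the miss rate is determined up to logarithmic factors. Under the additional constraint $h=q$, the optimal power of $p$ lies between $k_s(k_s+1)/2$ and $k_s^2$, and its exact value remains open.

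# Supplementary material

## A. Proofs of the lemmas

### A.1 Proof of Lemma 1

If $t$ has label $i\ge1$, then $s_i(z(t))\le3\eta/4$. If it has label $0$, then $s_i(z(t))\ge\eta/4$ for all $i\ge1$. In both cases, the open $\eta/4$-ball around $z(t)$ lies in the set $U_i$ belonging to its label. This settles $j=0$.

For $j\ge1$, fix a simplex with vertices $t_0,\dots,t_j$. Put $\tau=\sqrt M\theta/n$ and $(z,y)=X(t_0)$. For $v\ge1$ we can write
$$X(t_v)=\rho_vX(t_0)+\sqrt{1-\rho_v^2}\,(G_v,G_v'),\qquad 1-\rho_v\le1-\rho_v^2\le\tau^2.$$
Each $(G_v,G'_v)$ is standard Gaussian, and together they are independent of $(z,y)$. Except with probability $o(n^{-M})$, every $z(t_v)$ is at distance less than $\eta/4$ from $z$. Outside this exception, the label set $I$ forces $z\in U_I$.

For $\rho\in[1/2,1]$ we have $\sup_s|\Phi(\rho s)-\Phi(s)|\le1-\rho$. So for large $n$, the score of each $i\in I$ at any vertex differs from its value at $t_0$ by at most
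$$\Delta=\max_{i\in I,\ v\ge1}\Big(|s_i(z(t_v))-s_i(z)|+\tau|G'_{v,i}|+\tau^2\Big).$$
If the label set is $I$, then the scores at $t_0$ of any two members of $I$ differ by at most $2\Delta$. The offsets $\frac\eta4\Phi(y_i)$ are independent, uniform on $[0,\eta/4]$, and independent of $(z,\Delta)$. Therefore
$$\Pr[\text{the label set is }I]\le(16/\eta)^j\,\mathbb E[\mathbf 1\{z\in U_I\}\Delta^j]+o(n^{-M}).$$

Each $s_i$ is 1-Lipschitz, hence differentiable almost everywhere. At a point of differentiability,
$$\limsup_{\tau\to0}\ \sup_{\sqrt{1-\tau^2}\le\rho\le1}\frac{|s_i(\rho z+\sqrt{1-\rho^2}\,G)-s_i(z)|}{\tau}\le|\langle\nabla s_i(z),G\rangle|.$$
The quotient is dominated by $\|z\|+\|G\|$. Given $z$, the inner product on the right is a centered Gaussian of variance at most 1. Hence, uniformly over the simplices,
$$\mathbb E[\mathbf 1\{z\in U_I\}\Delta^j]\le(C\gamma(U_I)+o(1))\,\tau^j.$$
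Summing over the at most $Cn^j$ simplices in the $j$-faces proves the lemma. ∎

### A.2 Proof of Lemma 2

**Dependence between faces.** By (2), $\mathcal F_F$ is generated by the projection of $(W_\nu)$ onto a tensor subspace of $(\mathbb R^2)^{\otimes M}$. Its $l$-th factor is $\mathbb R^2$ if coordinate $l$ is free on $F$, and the line through $e(t_l)$ if it is fixed.

Fix a face $G$, and let $J$ be its set of fixed coordinates. The faces containing $G$ are the faces $G_I$ obtained by freeing a set $I\subset J$. Complete each $e(t_l)$, $l\in J$, to an orthonormal basis of $\mathbb R^2$. This gives independent Gaussian vectors $(Z_E)_{E\subset J}$, where $Z_E$ uses the second basis vector exactly in the positions $E$. The $\sigma$-algebra $\mathcal F_{G_I}$ is generated by $(Z_E)_{E\subset I}$.

We need two consequences of this description.

- **(a)** If $F\cap G=G'\ne\emptyset$, then $\mathcal F_F$ and $\mathcal F_G$ are conditionally independent given $\mathcal F_{G'}$. Indeed, $F$ and $G$ are obtained from $G'$ by freeing disjoint sets of coordinates.
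- **(b)** Disjoint faces lie in opposite facets of $Q$. The Gaussian vectors generating these facets have cross-covariance $(\cos\theta)I$. So (1) applies, with $\rho=\cos\theta$, to random variables measurable on disjoint faces.

**A local contraction.** Let $\dim G\le j$, and consider cochains only on the faces $G_I$. Write $f_I$ for $f_{G_I}$, let $|f|_G$ count the nonzero values on these faces, and put
$$(\delta_Gf)_I=\sum_{l\in I}f_{I\setminus\{l\}}.$$
Represent the $f_I$ as Borel functions of the $Z_E$.

For $l\in J$, let $R_l$ substitute fixed values for all $Z_E$ with $l\in E$. Define $(K_lf)_I=R_lf_{I\cup\{l\}}$ if $l\notin I$, and $(K_lf)_I=0$ otherwise. This is again a cochain. The operator $\Pi_l=\mathrm{id}+\delta_GK_l+K_l\delta_G$ commutes with $\delta_G$, and direct cancellation gives
$$(\Pi_lf)_I=\begin{cases}0&l\notin I,\\ f_I+R_lf_I&l\in I.\end{cases}$$

Since $j<M$, every $j$-face $G_I$ has $I\ne J$. So the product of all the $\Pi_l$ annihilates $j$-cochains. Number $J$ as $1,\dots,|J|$ and put $K=\sum_lK_l\Pi_{l-1}\cdots\Pi_1$. Telescoping gives, for every $j$-cochain $f$,
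$$f=\delta_GKf+K\delta_Gf.\tag{6}$$

Draw the fixed values from the laws of the $Z_E$, independently for different $l$. On average, $K_l$ does not increase the number of nonzero values, and $\Pi_l$ at most doubles it. None of these operators touches $Z_\emptyset$. Hence, for a cochain of any degree and every event $H\in\mathcal F_G$,
$$\mathbb E[\mathbf 1_H|Kf|_G]\le2^M\,\mathbb E[\mathbf 1_H|f|_G].\tag{7}$$

**Local minimality.** Up to null sets, the $(j-1)$-cochains form a complete metric space under $\|\cdot\|$. On this space $\Psi(g)=\|f+\delta g\|$ is continuous and nonnegative. Put $\lambda=2^{-M-1}$. Ekeland's principle [7] gives $g$ with
$$\Psi(g)+\lambda\|g\|\le\Psi(0),\qquad\Psi(g+g')\ge\Psi(g)-\lambda\|g'\|\quad\text{for all }g'.$$
For $j=0$, the space consists of $g=0$ alone. Put $f'=f+\delta g$. Then $\|g\|\le2^{M+1}\|f\|$, $\|f'\|\le\|f\|$ and $\delta f'=\delta f$.

Take $g'=\mathbf 1_HKf'$ on the faces containing $G$, and $g'=0$ elsewhere. By (6), adding $\delta g'$ replaces $f'$ by $K\delta_Gf'$ on those faces when $H$ occurs, and changes nothing else. Average the second inequality above over the fixed values and use (7). This gives
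$$\mathbb E[\mathbf 1_H|f'|_G]\le2^M\mathbb E[\mathbf 1_H|\delta_Gf'|_G]+\tfrac12\mathbb E[\mathbf 1_H|f'|_G].$$
Since $H\in\mathcal F_G$ is arbitrary, almost surely
$$w_G:=\mathbb E\big[|f'|_G\mid\mathcal F_G\big]\le2^{M+1}\,\mathbb E\big[|\delta_Gf'|_G\mid\mathcal F_G\big].\tag{8}$$

**From local to global.** Write $\chi_F=\mathbf 1\{f'_F\ne0\}$, and let $|\delta f|$ count all nonzero values of $\delta f$.

Suppose $(\delta_Gf')_T\ne0$. Then either $(\delta f)_T\ne0$, or $\chi_{F'}=1$ for some facet $F'$ of $T$ that does not contain $G$. Such an $F'$ is either disjoint from $G$ or meets it in a facet $G'$ of $G$. In the latter case, (a) gives
$$\mathbb E[\chi_{F'}\mid\mathcal F_G]=\mathbb E[\chi_{F'}\mid\mathcal F_{G'}]\le w_{G'}.$$
So (8) implies
$$w_G\le C\,\mathbb E\Big[|\delta f|+\sum_{F'\cap G=\emptyset}\chi_{F'}\ \Big|\ \mathcal F_G\Big]+C\sum_{G'\text{ a facet of }G}w_{G'}.$$
The last sum is empty when $G$ is a vertex. Iterating downward from a $j$-face $F$, we get
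$$\chi_F=w_F\le C\sum_{G\subseteq F}\mathbb E\Big[|\delta f|+\sum_{F'\cap G=\emptyset}\chi_{F'}\ \Big|\ \mathcal F_G\Big].$$

Multiply by $\chi_F$ and take expectations. For $F'$ disjoint from $G$, (b) and Jensen's inequality give
$$\mathbb E\big[\chi_F\,\mathbb E[\chi_{F'}\mid\mathcal F_G]\big]=\mathbb E\big[\mathbb E[\chi_F\mid\mathcal F_G]\,\chi_{F'}\big]\le\|f'\|^{2/(1+\cos\theta)}.$$
Summing over $F$ yields
$$\|f'\|\le C\|\delta f\|+C\|f'\|^{1+\theta^2/4}\le C\|\delta f\|+Ce^{-B/4}\|f'\|.$$
For large $B$, the last term is at most $\|f'\|/2$. ∎

### A.3 Proof of Lemma 3

Let $\rho=\cos\sigma$. Generate the item and its neighbor as
$$x=\sqrt\rho\,z+\sqrt{1-\rho}\,G,\qquad y=\sqrt\rho\,z+\sqrt{1-\rho}\,G',$$
with $z,G,G'$ independent and standard Gaussian. For each bucket $i$, put
$$\phi_i(z)=\Pr[i\in h(x)\mid z],\qquad\psi_i(z)=\Pr[i\in q(y)\mid z],\qquad v_i=\phi_i\psi_i.$$

The total variation distance between shifted Gaussians shows that $\phi_i$ and $\psi_i$ have Lipschitz constant at most $(2\pi(1-\rho))^{-1/2}\le1/\sigma$. So $v_i$ is $(2/\sigma)$-Lipschitz. Moreover $\sum_i\phi_i\le a$ and $\sum_i\psi_i\le b$, so Cauchy–Schwarz gives
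$$\sum_i\sqrt{v_i}\le\sqrt M.\tag{9}$$

Define $A_i=\{v_i\ge1/(M+1)\}$. On $U_i$ we have
$$v_i>\frac1{M+1}-\frac1{(M+1)^2}=\frac{M}{(M+1)^2}.$$
By (9), no point lies in $M+1$ of the $U_i$.

An independent item and query collide in bucket $i$ with probability $\mathbb E\phi_i\,\mathbb E\psi_i$, which is at most $1/S$. Hence $\mathbb E\sqrt{v_i}\le S^{-1/2}$. Markov's inequality gives $\gamma(U_i)\le(M+1)/\sqrt{MS}\le2\sqrt{M/S}$.

Finally, suppose $z$ lies in no $A_i$. By (9), the conditional probability of retrieval is at most
$$\sum_iv_i(z)\le\sqrt{\frac M{M+1}}\le1-\frac1{2M+2}.$$
Integrating over such $z$ proves the last claim. ∎

### A.4 Proof of Lemma 4

By inclusion–exclusion over sets $E$ of buckets,
$$\mathbf 1\{h(x)\cap q(y)=\emptyset\}=\sum_E(-1)^{|E|}\,\mathbf 1\{E\subset h(x)\}\,\mathbf 1\{E\subset q(y)\}.$$
The squared $L^2$ norms of the two families of indicators sum to at most $2^a$ and $2^b$. Expand them in Hermite polynomials and apply Cauchy–Schwarz. This shows that $\mathrm{miss}(s)=P(\cos s)$ for a power series $P$ whose coefficients have absolute sum at most $2^{(a+b)/2}\le2^M$.

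In the variable $\zeta=(1-\rho)/(1+\rho)$, the function $P(\rho)$ is analytic and bounded by $2^M$ on the right half-plane. It is bounded by $\varepsilon$ on the slit $(0,\zeta_0]$, where $\zeta_0=\tan^2(\sigma/2)$. The two-constants theorem [22] gives $|P|\le\varepsilon^\omega(2^M)^{1-\omega}$, where $\omega$ is the harmonic measure of the slit.

The map $\zeta\mapsto\sqrt{\zeta^2-\zeta_0^2}$ sends the slit half-plane onto the right half-plane, and the slit onto the segment between $\pm i\zeta_0$. At $\zeta=\tan^2(t/2)$ with $\sigma<t\le1$, we therefore have
$$\omega=\frac2\pi\arcsin\frac{\zeta_0}\zeta\ge\frac{\sigma^2}{2t^2},$$
using $\tan(t/2)\le0.55\,t$. The case $t=\sigma$ is trivial. ∎

## B. Growing sparsity

We prove the lower bound in Theorem 1(iii). All constants in this section are absolute. Take the sets of Lemma 3, and put
$$\ell=\tfrac14\log S,\qquad n=\Big\lceil\frac{CM^4\log(2/p)}p\Big\rceil,\qquad \nu=\big\lceil\log\big(8M(n+1)^{2M}\big)\big\rceil,\qquad\theta=2\sqrt{\nu/\ell}.$$
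For large $C_1$, the hypothesis on $S$ gives $\gamma(U_i)\le e^{-\ell}$ and $\theta\le1$. Also $\sum_i\gamma(U_i)\le M$.

Consider $z(t)$ from (2) on the grid of step $\theta/n$ in $Q$. Call two grid points adjacent if they differ by at most one step in every coordinate. Their correlation is $\cos\alpha$ with $\alpha\le2\sqrt M\theta/n$. For large $C$, the choice of $n$ ensures $\alpha\sqrt\nu\le\eta/e$.

The function $F_i=\max\{0,\eta-\operatorname{dist}(\cdot,A_i)\}$ is 1-Lipschitz, and its gradient vanishes almost everywhere outside $U_i$. Integrate its derivative along the rotation from $z(t)$ to $z(t')$, as in Section 4.1. Jensen's inequality gives
$$\mathbb E|F_i(z(t))-F_i(z(t'))|^\nu\le(\alpha\sqrt\nu)^\nu\gamma(U_i).$$

Each of the following events then has probability at most $(n+1)^{2M}Me^{-\nu}\le1/8$.

1. For some $i$ and adjacent $t,t'$, we have $z(t)\in A_i$ and $z(t')\notin U_i$. The bound follows from Markov's inequality.
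2. For some $i$ and grid points $t,t'$ on opposite facets, both $z(t)$ and $z(t')$ lie in $A_i$. The bound follows from (1), which gives $\gamma(A_i)^{1+\theta^2/4}\le e^{-\nu}\gamma(A_i)$ for each choice of $i,t,t'$.

Suppose neither event occurs and every grid point can be given a label $i$ with $z(t)\in A_i$. For each label, take the union of the closed cubes of side $\theta/n$ centered at its points. These sets cover $Q$. Their multiplicity is at most $M$, because event 1 fails. None meets two opposite facets, because event 2 fails.

This contradicts the Lebesgue covering theorem, which says that a finite closed cover of the $M$-cube of multiplicity at most $M$ has a member meeting two opposite facets. So with probability at least $3/4$, some grid point has $z(t)\notin\bigcup_iA_i$. By a union bound and Lemma 3,
$$\mathrm{miss}(\sigma)\ge\frac{3}{4(2M+2)}(n+1)^{-M}.$$
This gives the claimed bound. ∎

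## C. Baselines

**Hierarchical code.** In [12], all active leaves of a point have the same parent, and a parent has $d$ children. Keep one active leaf for each point. By Cauchy–Schwarz, independent points share this leaf with at least $1/d$ times the probability that they share a parent. So the parents form a $(1,1)$-code with speedup at least $S/d\ge S^{1/3}$. Different parents imply a miss, and (5) with $M=1$ gives the bound.

**Independent tables.** Each table is a $(1,1)$-code with speedup at least $S$, so it misses with probability at least $cp$ by (5). These events are independent.

**Top $k_s$ of $d$ Gaussian activations.** Here $d\ge S$. For large $d$, the item's $2k_s$-th largest activation $t$ is at least $\sqrt{\log d}$ with probability at least $1/2$. Given $t$, the $2k_s-1$ larger activations are independent Gaussians conditioned to exceed $t$. Each lies in $[t,t+\sigma]$ with probability at least $1-e^{-\sigma t}\ge p/2$.

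With constant probability, the noise $x'$ is at most $-1$ on the item's first $k_s$ ranks and at least $1$ on the next $k_s$. Since $2\sin\sigma>\sigma$, the second group then overtakes the first, and the two codes are disjoint. Thus $\mathrm{miss}(\sigma)\ge cp^{2k_s-1}$. ∎
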